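# Do Skills Still Help When Every Step Is Paid For? A Square-Root Law for Macroactions

Claude

*Autonomous unpublished manuscript*

## Abstract

Li, Poesia and Solar-Lezama (2024) measure exploration difficulty in units in which a macroaction costs one step. We ask whether macroactions still help when every base action inside them is charged. In solution-separable environments, the entropy of the start distribution remains a floor on the logarithm of the cost. We show that whenever actions can be undone, macroactions close at least half of the gap between random exploration and this floor, up to a logarithmic term. The fraction one half is optimal. Moreover, if random exploration takes $\bar h$ steps on average from the $n$ start states, then one action sequence of length at most $\frac{\pi}{\sqrt2}\sqrt{n\bar h}$ takes all of them to the goal. Our method also lowers the quadratic bound on reset words to $O(n^{3/2}\sqrt{\log n})$ for fixed-alphabet automata that merge states only into a sink. For actions of finitely generated groups on infinite orbits, it raises the general lower bound on inverted orbit growth from $t^{1/2}$ to $t^{2/3}$.

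## 1 Introduction

A *macroaction* is a fixed sequence of base actions that a reinforcement learning (RL) agent can invoke as one action. Li et al. (2024) studied when such skills make a deterministic sparse-reward environment easier. Their $p$-exploration difficulty is based on the probability that a uniformly random policy reaches the goal from a state drawn from $p$. They bound it from below in terms of the entropy $\mathrm H[p]$, and they exhibit environments in which all macroactions increase it.

In that theory, a macroaction takes one step however long it is, although a simulator or robot still has to execute all of its base actions. The experiments of Li et al. account for this by capping the number of base actions in an episode. They also count an episode as successful when the goal is reached in the middle of a skill. This setting suggests a question that their theorems do not address: *if every base action is paid for, do macroactions still speed up exploration?*

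There is reason for doubt. A macroaction cannot observe the state, so the moves that bring one start state closer to the goal may push others away. In a Cayley graph, symmetry removes this conflict, and a tour of the graph takes all $n$ start states through the goal in $O(n)$ steps. Without symmetry, the known guarantee comes from treating the states one at a time and is quadratic (Rystsov, 1997). This is no better than a random walk in a corridor. Linear speed can also be impossible: there is a corridor with four self-inverse actions in which every sequence of length $t$ takes only $O(t^{0.768})$ states through the goal (Bartholdi & Erschler, 2012).

We show that a square-root speedup is nevertheless available in every environment whose actions can be undone. Our contributions are as follows:

- We define a *metered* exploration difficulty that counts base actions. In solution-separable environments it is at least $\mathrm H[p]$ (Section 3).
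- We show that a single macroaction can take all $n$ states to the goal in $O(\sqrt{n\bar h})$ base actions, where $\bar h$ is the mean hitting time of the random policy. The length is also $O(n\sqrt{J_{\rm learn}})$, where $J_{\rm learn}$ is the learning difficulty of Li et al. We give versions for actions that cannot be undone and for infinite environments (Section 4).
- For every finitely supported $p$, we determine the best gain in metered difficulty from macroactions, up to a factor of two and a logarithmic term. We also show that the square root cannot be improved (Section 5).

Appendix A surveys related bounds and the origins of our tools. Appendix B contains the proofs. Logarithms are natural.

## 2 Preliminary Definitions

We begin by recalling the setting of Li et al. (2024).

**Definition 2.1.** A *deterministic sparse-reward MDP (DSMDP)* $\mathcal M=(S,A,T,g)$ has states $S$, finitely many actions $A$, a goal $g\in S$, and transitions $T:(S\setminus\{g\})\times A\to S$. A *solution* to $s\ne g$ is an action sequence leading from $s$ to $g$. We write $d(s)$ for the length of a shortest solution and set $d(g)=0$. The DSMDP is *solution-separable* if distinct states never share a solution. For a distribution $p$ on solvable states, its *$p$-learning difficulty* is
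$$J_{\rm learn}(\mathcal M;p)=|A|\,\mathbb E_{s\sim p}[d(s)].$$

A *macroaction augmentation* $\mathcal M_+$ of $\mathcal M_0$ has an action multiset $A_+$ consisting of the base actions $A_0$ and finitely many base action sequences of length at least 2. Repetitions are allowed. We write $|z|$ for the number of base actions in $z\in A_+$.

Throughout, an episode succeeds as soon as the goal is reached, as in the experiments of Li et al. One sequence can therefore succeed from many states.

**Definition 2.2.** A sequence $w$ of base actions *sweeps* $s$ if $s=g$ or some prefix of $w$ is a solution to $s$. Let $O(w)$ be the set of states that $w$ sweeps. The *sweep length* of $U\subseteq S$ is
$$L(U)=\min\{|w|:U\subseteq O(w)\}.$$

Suppose that $\mathcal M$ is solution-separable and all non-goal states are solvable. Then each action is injective, since two states with a common successor under one action would share a solution. If $S$ is finite, each action therefore extends uniquely to a permutation of $S$. Most of our results also assume that the inverse permutations are available.

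**Definition 2.3.** A DSMDP is *reversible* if all non-goal states are solvable, each action $a$ extends to a permutation $s\mapsto sa$ of $S$, and there is an involution $a\mapsto\bar a$ of $A$ such that $\bar a$ acts as the inverse of $a$.

Reversible DSMDPs are solution-separable. They include every transitive action of a finitely generated group, with a symmetric generating set and any choice of goal.

## 3 Quantifying the Cost of Exploration in Base Actions

An episode of the uniformly random policy stops with probability $\delta\in(0,1)$ before each action. Otherwise it draws a uniform element of $A_+$. Let $W$ be the resulting sequence, expanded into base actions. We charge an episode for all of $W$ and multiply by the expected number of episodes needed for a success.

**Definition 3.1.** The *cost* of a solvable state $s$ and the *metered $p$-exploration difficulty* are
$$N_{+,\delta}(s)=\frac{\mathbb E|W|}{\Pr[s\in O(W)]},\qquad C(\mathcal M_+;p,\delta)=\mathbb E_{s\sim p}[\log N_{+,\delta}(s)].$$

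For the base environment, this is the difficulty of Li et al. plus the logarithm of the mean horizon. In their notation, $N_{0,\delta}(s)=1/\rho_{0,\delta}(s)$ and
$$C(\mathcal M_0;p,\delta)=J_{\rm explore}(\mathcal M_0;p,\delta)+\log\frac{1-\delta}{\delta}=\mathrm H[p]+D_{\rm KL}(p\,\|\,\rho_{0,\delta}).$$
Here $\rho_{0,\delta}$ may have total mass below 1. The divergence is the one in their Theorem 5.6, which gives conditions under which macroactions hurt when it is very small.

**Lemma 3.2.** *Let $\mathcal M_+$ be a macroaction augmentation of a solution-separable DSMDP, and let $p$ have finite support. Then $C(\mathcal M_+;p,\delta)\ge \mathrm H[p]$. Furthermore,*
$$N_{+,1/2}(s)\le\frac{2\sum_{z\in A_+}|z|}{\#\{z\in A_+:s\in O(z)\}}.\tag{1}$$

The question is how closely macroactions can approach the floor $\mathrm H[p]$.

## 4 Effect of a Single Macroaction

We first look for one sequence that sweeps all $n$ non-goal states. By (1), adding it as a macroaction brings the cost of every state down to at most $2(L(S)+|A_0|)$. Solution separability forces $L(S)\ge n$. The next theorem attains the geometric mean of this lower bound and the time taken by random exploration.

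**Theorem 4.1.** *Let $\mathcal M$ be a reversible DSMDP with $n$ non-goal states, and let $p$ be uniform on them. Let $\bar h$ be the expected number of steps that the uniformly random policy, run without termination, takes to reach $g$ from $s\sim p$. Then*
$$L(S)\le\frac{\pi}{\sqrt2}\sqrt{n\bar h}\le\frac{\pi}{\sqrt2}\,n\sqrt{J_{\rm learn}(\mathcal M;p)}.$$
*In particular, $L(S)=O(|A|^{1/2}n^{3/2})$.*

Thus the learning difficulty, which was designed to describe value iteration, also bounds the cost of exploration with a well-chosen macroaction.

The proof studies $L(U)$ for a random set $U$ of start states. Let $f(s)$ be the expected extra length needed to sweep $s$ as well. Applying one action moves all of $U$ at once, yet changes $L(U)$ by at most 1. Since different states belong to $U$ independently, this bounds the *sum of squares* of the differences $f(s)-f(sa)$. Hence $f$ grows at most like the square root of the distance from the goal. Raising the density of $U$ from 0 to 1 adds these marginal costs up to $L(S)$.

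The invertible environments of Li et al. need not contain inverse actions. One step can then increase $L(U)$ greatly. It can still decrease $L(U)$ by at most 1, and this one-sided bound suffices at the price of a logarithm. We state the result for partial maps, so that it also covers automata with a sink.

**Theorem 4.2.** *Let $A$ be a finite family of partial injections of an $n$-element set $X$. Suppose that for every $s\in X$, some sequence of length at most $D$ is undefined at $s$. Then some sequence of length at most*
$$19\,n\sqrt{|A|\,D\log(n+1)}$$
*is undefined on all of $X$.*

Declaring a transition undefined when it enters the goal gives the following corollary.

**Corollary 4.3** (Corollary to Theorem 4.2). *Let $\mathcal M$ be solution-separable with $n$ non-goal states, all solvable. Then*
$$L(S)\le19\,n\sqrt{\max_pJ_{\rm learn}(\mathcal M;p)\,\log(n+1)}=O\big(n^{3/2}\sqrt{|A|\log(n+1)}\big).$$

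Solution separability cannot be dropped. Martyugin (2008) constructed two-letter automata with a sink whose shortest reset words have length $(\frac14+o(1))n^2$.

In an infinite environment, we instead ask how many states can be swept in a given time. The function $\Delta(t)=\max_{|w|\le t}|O(w)|$ is known in group theory as the *inverted orbit growth*.

**Theorem 4.4.** *In every infinite reversible DSMDP and for every integer $t\ge1$,*
$$\Delta(t)\ge\left(\frac{t^2}{128|A|}\right)^{1/3}.$$

Treating the states one at a time gives only $\Omega(\sqrt t)$ (Bartholdi & Erschler, 2012, Section 2.2). That is also the order achieved by a random sequence in a corridor.

## 5 Effect of Macroactions on Metered Difficulty

Sweeping everything is wasteful when $p$ is concentrated on a small part of the environment. The floor $\mathrm H[p]$ corresponds to paying $1/p(s)$ for each state $s$. The square-root law holds state by state relative to this ideal.

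**Theorem 5.1.** *There is an absolute constant $c$ with the following property. Let $\mathcal M_0$ be a reversible DSMDP, finite or infinite. Let $p$ have finite support, and let $0<\delta<1$. Then there is a macroaction augmentation such that, for all $s$ in the support of $p$,*
$$N_{+,1/2}(s)\le c\,\sqrt{x_s}\,(1+\log x_s)^5,\qquad\text{where }x_s=\frac{N_{0,\delta}(s)}{p(s)}.$$

For a fair comparison, we let both the base and the augmented environment use their best horizons. Define
$$C_0=\inf_\delta C(\mathcal M_0;p,\delta),\qquad C_+=\inf_{\mathcal M_+,\,\delta}C(\mathcal M_+;p,\delta),$$
$$K=C_0-\mathrm H[p]=\inf_\delta D_{\rm KL}(p\,\|\,\rho_{0,\delta}).$$

**Corollary 5.2** (Corollary to Theorem 5.1). *In the setting of Theorem 5.1, for an absolute constant $c'$,*
$$\frac K2-5\log(1+C_0)-c'\ \le\ C_0-C_+\ \le\ K.$$

The divergence $K$, which depends only on the base random policy and $p$, therefore determines how much macroactions can help. If random exploration is close to the entropy floor, little can be gained. If it is far above the floor, macroactions recover about half of the excess or more, even though all their base actions are charged.

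Reversibility is needed here. On a directed cycle with one action, let $p$ be concentrated on a state at distance $d$. Random exploration with a suitable horizon costs $O(d)$, and every augmentation costs at least $d$.

Finally, the square root in Theorem 4.1 and the fraction one half in Corollary 5.2 are both optimal.

**Theorem 5.3.** *For all integers $1\le k\le b<2^k$, there is a reversible DSMDP with $k+3$ actions and $n\in[b,2b]$ non-goal states such that:*

- *For $p$ uniform on the non-goal states, $L(S)\ge\frac16\,n\sqrt{J_{\rm learn}(\mathcal M;p)}$.*
- *For some $p$ with $\mathrm H[p]=\log b$, we have $C_0\le \mathrm H[p]+2\log k+4$ and $C_+\ge \mathrm H[p]+\log k$.*

## 6 Conclusion

Macroactions remain useful for exploration when they are charged for their full length. In every reversible environment, they reduce the overhead of random exploration above the entropy floor to roughly its square root, and no better general guarantee is possible.

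These are existence results. The macroactions depend on the transition function, and we give no efficient algorithm for finding them. The library in Theorem 5.1 may also be large enough to harm learning difficulty. Finally, the examples in Theorem 5.3 use at least logarithmically many actions. For a fixed number of actions, we leave open whether the worst-case exponents $3/2$ and $2/3$ are optimal.

## A Survey of Existing Bounds

- **Reset words.** If the goal is made absorbing, a sequence that sweeps every state is a reset word. Rystsov (1997) proved the bound $n(n+1)/2$ for $n$ non-sink states and showed that it is attained with $n$ letters. Our Theorem 5.3 adapts the chain of transpositions in that example. Quadratic lower bounds for two letters (Martyugin, 2008; Ananichev & Vorel, 2019) use letters that merge states outside the sink. We know of no earlier subquadratic bound for the class in Theorem 4.2 over a fixed alphabet.

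- **Inverted orbits.** The image of $O(w)$ under $w$ is the inverted orbit of Bartholdi and Erschler (2012). They give the general bound $\Delta(t)=\Omega(\sqrt t)$ and prove $\Delta(t)=\Theta(t^{0.7674\ldots})$ for the first Grigorchuk group (their Corollary 4.8). Amir and Virág (2017) study inverted orbits of random sequences. Bartholdi et al. (2022) develop related upper bounds for group growth, and arXiv:2612.45076 constructs groups of intermediate growth with exponent at most $3/4$. Theorem 4.4 concerns lower bounds valid for every action, where we know of no earlier improvement on the exponent $1/2$.

- **Faster exploration.** Jinnai et al. (2019) reduce cover time with state-dependent options. Square-root speedups also occur for lifted Markov chains (Chen et al., 1999) and quantum walks (Szegedy, 2004). Here the agent is classical and executes the same sequence from every state.

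- **Tools.** Section 4 uses the Margulis–Russo formula and level-1 inequalities (see O'Donnell, 2014). The entropy argument in Theorem 4.2 follows the proof of Chang's inequality by Impagliazzo et al. (2014). Section 5 uses the Carne–Varopoulos inequality to turn an entropy bound into a distance bound, a standard idea for random walks on groups (see Lyons & Peres, 2016). That idea also produces the exponent $2/3$ for the volume growth of permutational wreath products. Such a bound includes the growth of the acting group, so it does not by itself bound $\Delta$.

## B Proofs

### B.1 The entropy floor

**Proof of Lemma 3.2.** Each nonempty prefix of $W$ solves at most one state. Hence $\sum_{s\ne g}\Pr[s\in O(W)]\le\mathbb E|W|$, that is, $\sum_s1/N_{+,\delta}(s)\le1$. By Jensen's inequality,
$$C(\mathcal M_+;p,\delta)-\mathrm H[p]\ \ge\ -\log\sum_{s:\,p(s)>0}\frac1{N_{+,\delta}(s)}\ \ge\ 0.\tag{2}$$
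At $\delta=1/2$, the expected number of actions drawn is 1, so $\mathbb E|W|=\sum_z|z|/|A_+|$. The first action exists and sweeps $s$ with probability $\#\{z:s\in O(z)\}/(2|A_+|)$. This proves (1). ∎

### B.2 Influences and energy

Let $F$ be a real function on subsets of $S$ that depends on the membership of only finitely many states. Let $U$ contain each state independently with probability $\theta\in(0,1)$, and put $\sigma^2=\theta(1-\theta)$. The *influence* of $s$ on $F$ is
$$I_sF=\mathbb E\big[F(U\cup\{s\})-F(U\setminus\{s\})\big].$$
If $S$ is finite, $\mathbb E F$ is multilinear in the inclusion probabilities, with partial derivatives $I_sF$. The chain rule gives the Margulis–Russo formula
$$F(S)-F(\emptyset)=\int_0^1\sum_sI_sF\,d\theta.\tag{3}$$
If $a$ is a permutation, then $Ua$ has the same distribution as $U$. The influence of $s$ on $U\mapsto F(Ua)$ is therefore $I_{sa}F$.

In a reversible DSMDP, define for finitely supported $f,h:S\to\mathbb R$
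$$\mathcal E(f,h)=\frac1{2|A|}\sum_{a\in A}\sum_{s\in S}\big(f(s)-f(sa)\big)\big(h(s)-h(sa)\big),\qquad\mathcal E(f)=\mathcal E(f,f).$$
Each edge of a shortest path from $s$ to $g$ appears in this sum in both orientations. By Cauchy–Schwarz,
$$\big(f(s)-f(g)\big)^2\le|A|\,d(s)\,\mathcal E(f).\tag{4}$$

**Lemma B.1.** *If $|F(U)-F(Ua)|\le v$ for all $U$ and $a$, then $f(s)=I_sF$ satisfies $\mathcal E(f)\le v^2/(2\sigma^2)$.*

*Proof.* Fix $a$ and let $G(U)=F(U)-F(Ua)$. The variables $\chi_s=(\mathbf 1[s\in U]-\theta)/\sigma$ are orthonormal, and
$$\mathbb E[G\chi_s]=\sigma I_sG=\sigma\big(f(s)-f(sa)\big).$$
Bessel's inequality gives $\sigma^2\sum_s(f(s)-f(sa))^2\le\mathbb E[G^2]\le v^2$. Sum over $a$ and divide by $2|A|\sigma^2$. ∎

### B.3 Proofs for Section 4

**Proof of Theorem 4.1.** The function $L$ is finite, since states can be swept one after another. If $w$ sweeps $Ua$, then $aw$ sweeps $U$, so $L(U)\le1+L(Ua)$. Applying this also to $\bar a$ gives $|L(U)-L(Ua)|\le1$.

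Let $f(s)=I_sL$. Every sequence sweeps $g$, so $f(g)=0$. By Lemma B.1, $\mathcal E(f)\le1/(2\sigma^2)$.

Let $h(s)$ be the expected hitting time of $g$ from $s$. Then $h(g)=0$, and $\frac1{|A|}\sum_a(h(s)-h(sa))=1$ for $s\ne g$. For any $u$ with $u(g)=0$, the substitution $(s,a)\mapsto(sa,\bar a)$ gives
$$\mathcal E(u,h)=\frac1{|A|}\sum_{s,a}u(s)\big(h(s)-h(sa)\big)=\sum_su(s).$$
Taking $u=h$ shows that $\mathcal E(h)=n\bar h$. Taking $u=f$ and applying Cauchy–Schwarz,
$$\sum_sf(s)\le\sqrt{\mathcal E(f)\,\mathcal E(h)}\le\sqrt{\frac{n\bar h}{2\theta(1-\theta)}}.$$
Since $L(\emptyset)=0$ and $\int_0^1(\theta(1-\theta))^{-1/2}d\theta=\pi$, equation (3) proves the first inequality.

For the second, (4) gives
$$h(s)\le\sqrt{|A|\,d(s)\,n\bar h}.\tag{5}$$
Averaging over $s\sim p$ and using concavity of the square root yields $\bar h\le\sqrt{J_{\rm learn}\,n\bar h}$. Thus $\bar h\le nJ_{\rm learn}$. The last assertion follows from $d(s)\le n$. ∎

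**Proof of Theorem 4.2.** A shortest sequence undefined at $s$ visits distinct points, so we may assume $D\le n$. In this proof, $L(U)$ is the least length of a sequence undefined on all of $U\subseteq X$, and $Ua$ is the image of $U$ under the partial map $a$. The function $L$ is monotone, and
$$L(U)\le1+L(Ua),\qquad L(U\cup\{s\})\le L(U)+D.$$
In particular, $L\le n^2$, and $f(s)=I_sL$ lies in $[0,D]$. Put $\Lambda=2\log(n+1)$ and $Q=2|A|\Lambda/\sigma^2$.

*Differences along transitions.* Extend each $a$ to a permutation $\hat a$ of $X$, and let
$$G(U)=1+L(U\hat a)-L(U).$$
Since $Ua\subseteq U\hat a$, we have $0\le G\le1+n^2$. Also $\mathbb EG=1$. Thus $G$ is the density of a probability measure $\nu$ with respect to the law $\mu$ of $U$, and $D_{\rm KL}(\nu\|\mu)=\mathbb E[G\log G]\le\Lambda$.

Write $x_{s,a}=I_sG=f(s\hat a)-f(s)$. Under $\nu$, the point $s$ belongs to $U$ with probability $y=\theta+\sigma^2x_{s,a}$. The divergence of this Bernoulli marginal from that of $\mu$ is
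$$\int_\theta^y\frac{y-z}{z(1-z)}\,dz\ \ge\ \frac{\sigma^2x_{s,a}^2}{2(1+|x_{s,a}|)},$$
because $z(1-z)\le\sigma^2+|z-\theta|\le\sigma^2(1+|x_{s,a}|)$ between $\theta$ and $y$. As $\mu$ is a product measure, the marginal divergences sum to at most $D_{\rm KL}(\nu\|\mu)$. Summing over actions,
$$\sum_{s,a}\frac{x_{s,a}^2}{1+|x_{s,a}|}\le Q.\tag{6}$$

*Undefined transitions.* Suppose $a$ is undefined at $r$. The function $G'(U)=1+L(Ua)-L(U)$ satisfies $0\le G'\le G$. Since $Ua$ does not depend on whether $r\in U$, we have $I_rG'=-f(r)$. Hence
$$f(r)\le\mathbb E[G'\mid r\notin U]\le\frac1{1-\theta}\le Q.$$

*Combining the bounds.* From any $s$, a simple path of fewer than $D$ transitions leads to such a point $r$. Let $Y$ be the sum of the quantities $|x_{s',a}|$ over the transitions $(s',a)$ of this path. By Cauchy–Schwarz and (6), $Y^2\le Q(D+Y)$, so $Y\le Q+\sqrt{QD}$. Therefore
$$f(s)\le\min\{D,\ 2Q+\sqrt{QD}\}\le3\sqrt{QD},$$
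where the last step uses the first bound if $Q\ge D$ and the second otherwise. Now (3) gives
$$L(X)\le3\pi n\sqrt{2|A|\Lambda D}=6\pi n\sqrt{|A|D\log(n+1)},$$
and $6\pi<19$. ∎

**Proof of Corollary 4.3.** Take $X=S\setminus\{g\}$, with $a$ undefined at $s$ exactly when $T(s,a)=g$. These maps are injective, as observed in Section 2. A sequence is undefined at $s$ exactly when it sweeps $s$. Apply Theorem 4.2 with $D=\max_sd(s)\le n$, noting that $|A|D=\max_pJ_{\rm learn}(\mathcal M;p)$. ∎

**Proof of Theorem 4.4.** Let $m=\Delta(t)$ and $v=2m/t$. Define
$$F(U)=\sup_w\big(|U\cap O(w)|-v|w|\big).$$
The empty sequence gives a nonnegative value. Since $O(ww')=O(w)\cup O(w')w^{-1}$, a sequence with $|w|>t$ satisfies
$$|O(w)|\le m\,(|w|/t+1)<v|w|.$$
The supremum is thus attained with $|w|\le t$, and $F$ depends on finitely many states.

From $O(aw)\supseteq O(w)a^{-1}$ we get $F(U)\ge F(Ua)-v$. Using $\bar a$ as well gives $|F(U)-F(Ua)|\le v$. Take $\theta=1/2$ and $f(s)=I_sF$. By Lemma B.1,
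$$\mathcal E(f)\le2v^2=8m^2/t^2.$$

Every $O(w)$ contains $g$, so $f(g)=1$. Monotonicity of $F$ gives $f\ge0$. If $w$ attains $F(U)$, then $F(U)-F(U\setminus\{s\})\le\mathbf 1[s\in O(w)]$. Consequently,
$$\sum_sf(s)=2\,\mathbb E\sum_s\big(F(U)-F(U\setminus\{s\})\big)\le2m.$$
The environment is infinite and connected, so at least $4m$ states have $d(s)<4m$. One of them has $f(s)\le1/2$. For that state, (4) gives
$$\frac14\le|A|\cdot4m\cdot\frac{8m^2}{t^2},$$
which is the claim. ∎

### B.4 Proofs for Section 5

We use the Carne–Varopoulos inequality (Carne, 1985; Lyons & Peres, 2016, Chapter 13). If a Markov chain $P$ on a countable set is reversible with respect to positive weights $\omega$, then for $t\ge1$,
$$P^t(x,y)\le2\sqrt{\frac{\omega(y)}{\omega(x)}}\exp\left(-\frac{\operatorname{dist}(x,y)^2}{2t}\right),$$
where $\operatorname{dist}$ is the distance in its transition graph.

Let $W_t$ be a uniformly random sequence of $t$ base actions. The next lemma shows that a set which $W_t$ is not too unlikely to sweep has small sweep length.

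**Lemma B.2.** *In a reversible DSMDP, for every finite $U\subseteq S\setminus\{g\}$ and $t\ge1$,*
$$\Pr[U\subseteq O(W_t)]\le2e\,t^{|U|/2}\exp\left(-\frac{L(U)^2}{2t}\right).$$

*Proof.* Define a chain on finite subsets of $S\setminus\{g\}$. In one step, insert $g$ with probability $1/(t+1)$, apply a uniformly random action to the whole set, and delete $g$ if it is present. With $\omega(V)=t^{-|V|}$,
$$\omega(V)P(V,V')=\frac{t}{(t+1)|A|}\sum_{(Y,a,Y')}t^{-|Y|}.$$
The sum is over triples with $Y\in\{V,V\cup\{g\}\}$, $Y'\in\{V',V'\cup\{g\}\}$ and $Ya=Y'$. Since $|Y|=|Y'|$, the bijection $(Y,a,Y')\mapsto(Y',\bar a,Y)$ shows that the chain is reversible with respect to $\omega$.

The actions along any path from $U$ to $\emptyset$ sweep $U$, so $\operatorname{dist}(U,\emptyset)\ge L(U)$. If no insertion occurs in $t$ steps and the actions sweep $U$, the chain ends at $\emptyset$. Hence
$$P^t(U,\emptyset)\ge\Big(\frac t{t+1}\Big)^t\Pr[U\subseteq O(W_t)]\ge e^{-1}\Pr[U\subseteq O(W_t)].$$
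The Carne–Varopoulos inequality completes the proof. ∎

**Proof of Theorem 5.1.** *Grouping the states.* Put $q_t(s)=\Pr[s\in O(W_t)]$. Conditioning on the length of an episode gives
$$\frac1{N_{0,\delta}(s)}=\sum_{t\ge1}t\,\delta^2(1-\delta)^{t-1}\cdot\frac{q_t(s)}t.$$
The coefficients $t\delta^2(1-\delta)^{t-1}$ sum to 1, so some $t$ has $t/q_t(s)\le N_{0,\delta}(s)$. Round this $t$ up to a power of two, $2^j$. Choose integers $i,k\ge0$ with
$$2^{-i}\le p(s)<2^{1-i},\qquad2^{-k}\le q_{2^j}(s)<2^{1-k}.$$
Since $q_t(s)$ is nondecreasing in $t$, the integer $m=i+j+k$ satisfies
$$2^m\le8x_s.\tag{7}$$
Partition the support of $p$ into classes according to $(i,j,k)$. A class has at most $2^i$ states.

*Sweeping one class.* Fix a class $B$, and now write $t=2^j$ and $q=2^{-k}$. Draw $W_t$ and keep each $s\in B\cap O(W_t)$ independently with probability $q/q_t(s)$. Call the resulting set $R_B$. It contains each $s\in B$ with probability exactly $q$. By subadditivity of entropy,
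$$\mathbb E|R_B|=|B|q,\qquad \mathrm H[R_B]\le|B|q\log(e/q).$$
We have $\Pr[R_B=U]\le\Pr[U\subseteq O(W_t)]$. Lemma B.2 therefore gives, for every $U$ of positive probability,
$$L(U)^2\le2t\left(\log\frac1{\Pr[R_B=U]}+|U|\log(2e\sqrt t)\right).$$
For $U=\emptyset$, this holds because $L(\emptyset)=0$. Taking expectations,
$$\mathbb E[L(R_B)^2]\le2t|B|q\log(2e^2\sqrt t/q)\le2(m+3)\,2^mq^2.$$
Hence $\ell_B=\mathbb E[L(R_B)]$ satisfies
$$0<\ell_B\le q\sqrt{2(m+3)2^m}.\tag{8}$$

*Building the augmentation.* For every class $B$ and nonempty $U\subseteq B$, let $z_U$ be a shortest sequence sweeping $U$. Pad it to length 2 if necessary, so that $|z_U|\le2L(U)$. Give it the weight
$$\lambda_U=\frac{\Pr[R_B=U]}{(m+2)^4\,\ell_B}.$$
There are at most $\binom{m+2}2$ classes with a given $m$. Summing over all classes,
$$\sum_U\lambda_U|z_U|\le\sum_{m\ge0}\binom{m+2}2\frac2{(m+2)^4}\le\sum_{m\ge0}\frac1{(m+2)^2}<1.$$
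Add $\lceil M\lambda_U\rceil$ copies of each $z_U$ to the base actions. There are finitely many sets $U$, so $\sum_{z\in A_+}|z|\le M$ once $M$ is large enough. A state $s\in B$ is swept by at least $Mq/((m+2)^4\ell_B)$ of these actions. By (1) and (8),
$$N_{+,1/2}(s)\le2(m+2)^4\sqrt{2(m+3)2^m}.$$
Together with (7) and $x_s\ge1$, this proves the theorem. ∎

**Proof of Corollary 5.2.** The upper bound is Lemma 3.2. For the lower bound, fix $\delta$ and write $C=C(\mathcal M_0;p,\delta)$. Then $\mathbb E_{s\sim p}[\log x_s]=C+\mathrm H[p]\le2C$. Taking logarithms in Theorem 5.1 and applying Jensen's inequality gives
$$C_+\le\tfrac12\big(C+\mathrm H[p]\big)+5\log(1+2C)+\log c.$$
Take the infimum over $\delta$ and rearrange. ∎

**Proof of Theorem 5.3.** Take a path $g=s_0,s_1,\dots,s_k$ and a binary tree with $b$ vertices and depth less than $k$, rooted at $s_k$. Each path edge has its own action, which exchanges its endpoints and fixes all other states. Properly color the tree edges with three colors. For each color, add an action that exchanges the endpoints of all edges of that color. This DSMDP is reversible, with $n=k-1+b\in[b,2b]$ and
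$$|A|\,d(s)\le(k+3)\cdot2k\le8k^2\quad\text{for all }s.$$

Let $B$ be the set of tree vertices. To reach $g$, a trajectory starting in $B$ must cross all $k$ path edges toward the goal. Distinct trajectories occupy distinct states, so each action produces at most one such crossing. Thus every sequence $w$ satisfies
$$k\,|B\cap O(w)|\le|w|.\tag{9}$$
In particular, $L(S)\ge kb\ge\frac16n\sqrt{J_{\rm learn}}$, which is the first claim.

Now let $p$ be uniform on $B$. By (9), every augmentation and every $\delta$ satisfy $\sum_{s\in B}1/N_{+,\delta}(s)\le1/k$. Inequality (2) then gives $C_+\ge \mathrm H[p]+\log k$.

For the base environment, (5) and $\bar h\le8k^2n$ give $h(s)\le8k^2n\le h_*$, where $h_*=16k^2b$. Choose $\delta=1/(h_*+1)$, so that $\mathbb E|W|=h_*$. If $\tau$ is the hitting time of $g$ from $s$, Jensen's inequality gives
$$\Pr[s\in O(W)]=\mathbb E[(1-\delta)^\tau]\ge(1-\delta)^{h_*}\ge e^{-1}.$$
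Hence $C_0\le\log(16e\,k^2b)\le \mathrm H[p]+2\log k+4$. ∎
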